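# The threshold of the Argyros–Khattri majorizing sequence for inexact Newton methods is differentially transcendental under subquadratic residual control

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 65H10, 39B12, 12H05

**Keywords:** Inexact Newton method; majorizing sequence; center-Lipschitz condition; Kantorovich type criterion; differential transcendence

**Abstract.** Argyros and Khattri majorize the inexact Newton method with residual control of order $1+\phi$ by a scalar sequence depending on constants $L_0,K,M$. They give several closed-form conditions for this sequence to converge. We ask whether the exact condition has a closed form, as it does for the exact Newton method and for $\phi=1$. We prove that in every other case, that is, for all $0\le\phi<1$ and $K>L_0$, the largest admissible first step is a real analytic function of $M$ which satisfies no algebraic differential equation. We also give an explicit criterion within a factor 2 of this threshold, and a sequence of explicit criteria which exhausts the values below it. The threshold is that of the majorizing sequence; the method itself may converge beyond it.

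## 1. Introduction

Let $F$ be a continuously Fréchet differentiable operator from an open convex subset $D$ of a Banach space into another Banach space. The inexact Newton method (**INM**) approximates a solution of

$$F(x)=0 \tag{1.1}$$

by iterates which solve the Newton equation up to a residual $z_n$:

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+z_n .\tag{1.2}$$

Its semilocal convergence has been studied by Guo [9], Shen and Li [13], Ferreira and Svaiter [8], and Argyros, Hilout and Magreñán [4], among others. We use the conditions of Argyros and Khattri [1]. For $x,y\in D$ and $n\ge0$ they read:

- $\mathcal C_1$: $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le a$;
- $\mathcal C_2$: $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$;
- $\mathcal C_2'$: $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$;
- $\mathcal C_3$: $\|F'(x_0)^{-1}z_n\|\le\eta\|F'(x_0)^{-1}F(x_n)\|^{1+\phi}$.

Here $a>0$, $0<L_0\le L$, $0\le\eta<1$ and $0\le\phi\le1$. Put

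$$\tau=\eta^{1/(1+\phi)},\qquad s=a(1+\tau),\qquad K=L(1+\tau),\qquad M=2\eta(1+\tau)^{-\phi}.\tag{1.3}$$

The majorizing sequence of [1] is

$$s_0=0,\quad s_1=s,\quad s_{n+2}=s_{n+1}+\frac{K(s_{n+1}-s_n)^2+M(s_{n+1}-s_n)^{1+\phi}}{2(1-L_0s_{n+1})},\tag{1.4}$$

and the main theorem of [1] assumes

$$s_n<1/L_0\quad\text{for every } n.\tag{1.5}$$

Since (1.5) consists of infinitely many inequalities, much of [1] is devoted to closed-form criteria which imply it. For $\eta=0$, sequences of this kind are studied in [2,3,10]. When $\eta=0$ or $\phi=1$, the criterion of [2] is in fact equivalent to (1.5); see Remark 2.6. It is natural to ask whether the search for weaker criteria can be completed in the same way when $\eta>0$ and $\phi<1$. Note that $\eta>0$ forces $K>L_0$.

For $0\le\phi<1$ and $K>L_0$ we obtain the following.

1. Condition (1.5) is equivalent to $s\le s^\#$, where $s^\#$ is real analytic in $M$ (Theorem 2.5).
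2. For **every** such fixed $\phi,K,L_0$, the function $M\mapsto s^\#$ satisfies no algebraic differential equation (Theorem 3.6). Hence no closed-form criterion is equivalent to (1.5), in the sense made precise in Corollary 3.7.
3. The criterion
$$\sqrt{2L_0s}+\tfrac12(K-L_0)s+\tfrac12Ms^\phi\le1\tag{1.6}$$
implies (1.5) and holds for all $s\le s^\#/2$. Applied at a later index, it certifies every $s<s^\#$. For $\phi=0$ it is weaker than the Lipschitz criteria of [8,13].

The second statement is the main result. It is an analogue of Hölder's theorem on the Gamma function, and I know of no published result of this kind for a convergence threshold. The proof uses theorems of Ritt [12] and Ax [6]. The idea of contradicting Ritt's theorem by finding one differential equation for all iterates of a polynomial comes from Boshernitzan and Rubel [7]; see also Aschenbrenner and Bergweiler [5]. Those works treat maps of one variable, whereas our threshold is an invariant curve of a planar map.

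Section 2 constructs this curve and proves the explicit criteria. Section 3 proves the transcendence theorem. Section 4 returns to (INM), and Section 5 gives numerical examples.

## 2. The majorizing sequence and its threshold

In Sections 2 and 3 we regard $L_0,K,M,\phi$ as independent parameters, with

$$0<L_0<K,\qquad 0\le\phi<1,\qquad M>0,\qquad M<2\ \text{ if }\phi=0.\tag{2.1}$$

Set

$$k=\frac K{2L_0},\qquad c=\frac1k\in(0,2),\qquad m=\frac M{2L_0^\phi},\qquad \kappa=1-\phi,\qquad\psi(d)=kd^2+md^{1+\phi}.$$

Let $m_0=m$ if $\phi=0$, and $m_0=0$ otherwise. Thus $m_0<1$.

The pairs $(d_n,u_n)=(L_0(s_{n+1}-s_n),\,1-L_0s_n)$ form an orbit of

$$\mathcal T(d,u)=\Big(\frac{\psi(d)}{u-d},\ u-d\Big),$$

which is an analytic diffeomorphism of $\{u>d>0\}$ onto $(0,\infty)^2$. Call a point $(d,u)\in(0,\infty)^2$ *admissible* if its orbit satisfies $u_n>d_n$ for all $n$. Then (1.5) says that $(L_0s,1)$ is admissible. We write

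$$\alpha_n=\frac{d_{n+1}}{d_n}=\frac{kd_n+md_n^\phi}{u_{n+1}}.$$

**Lemma 2.1.** *Let $(d,u)$ be admissible.*

(a) *We have $\alpha_n<1$ for all $n$, $d_n\to0$ and $\lim u_n\ge m_0$.*

(b) *If $t\ge1$, $0<\tilde d\le td$ and $\tilde u\ge tu$, then $(\tilde d,\tilde u)$ is admissible. If $t=1$, then $\tilde u_n-u_n$ is nondecreasing.*

*Moreover, the admissible set is closed in $(0,\infty)^2$.*

**Proof.** Since $\sum d_n\le u$, we have $d_n\to0$. If $\alpha_n\ge1$, then $\alpha_{n+1}\ge\alpha_n\ge1$, and so on, which contradicts $d_n\to0$. Hence $u_{n+1}>kd_n+md_n^\phi$, and (a) follows.

The inequalities in (b) pass to the images under $\mathcal T$, because $\psi$ is increasing and $\psi(td)\le t^2\psi(d)$. This proves (b).

A limit $(d,u)$ of admissible points satisfies $u-d\ge kd>0$. Its image is therefore defined, and is again a limit of admissible points. By induction, $(d,u)$ is admissible. □

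Let $q(d)=(k-\frac12)d+md^\phi$ and $I_b(d,u)=(u-b)^2-2ud$. Direct expansion gives

$$I_b(\mathcal T(d,u))=I_b(d,u)-2d\,(q(d)-b).\tag{2.2}$$

When $q$ is constant, this is a first integral of the kind used by Rheinboldt [11].

**Lemma 2.2.** *If*

$$q(d)+\sqrt{2ud}\le u,\tag{2.3}$$

*then $\mathcal T(d,u)$ is defined and also satisfies (2.3). In particular, $(d,u)$ is admissible.*

**Proof.** Put $b=q(d)$. By (2.3), $u\ge2d$, so $u_1-b\ge\sqrt{2ud}-d\ge d$. It follows that $d_1=d(b+d/2)/u_1<d$, and hence $q(d_1)\le b$. By (2.2), $I_b(d_1,u_1)=I_b(d,u)\ge0$. Therefore $\sqrt{2u_1d_1}\le u_1-b\le u_1-q(d_1)$. □

Inequality (2.3) holds for $u=2d+2q(d)$. Hence there is a least $u$ for which $(d,u)$ is admissible. We denote it by $U(d)$.

**Lemma 2.3.** *The function $U$ is continuous, $U(d)-d$ is nondecreasing, and $\mathcal T$ maps the graph of $U$ onto itself. If $u>U(d)$, then $\lim u_n>m_0$ and $\lim\alpha_n<1$.*

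**Proof.** Lemma 2.1(b) gives $U(d)\le U(td)\le tU(d)$ for $t\ge1$. So $U$ is continuous, and its graph is the boundary of the admissible set. The homeomorphism $\mathcal T$ maps that set onto itself, and so it does the same to the graph. On the graph,

$$U(d)=d+U(d_1),\qquad d_1U(d_1)=\psi(d).\tag{2.4}$$

The second equation shows that $d_1$ increases with $d$. The first then shows that $U(d)-d$ is nondecreasing.

If $u>U(d)$, Lemma 2.1 gives $\lim u_n\ge m_0+u-U(d)>m_0$. Thus $\alpha_n\to m_0/\lim u_n<1$. □

We now introduce the coordinates

$$\nu=\frac mk\,d^{\phi-1},\qquad\zeta=\frac{u-d}{kd},\qquad\text{and put}\qquad\gamma=\frac\zeta{1+\nu}=\frac d{d_1}.$$

In these coordinates $\mathcal T$ becomes

$$T(\nu,\zeta)=(\nu\gamma^\kappa,\ \zeta\gamma-c),\tag{2.5}$$

and admissibility means that $\zeta_n>0$ for all $n$. The graph of $U$ becomes a curve

$$\Gamma=\{(\nu,Z(\nu)):\nu>0\},$$

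where $Z$ depends only on $c$ and $\phi$. On the line $\nu=0$, the map $T$ acts by

$$f(\zeta)=\zeta^2-c .$$

The positive fixed point of $f$ is $\omega=\frac12(1+\sqrt{1+4c})\in(1,2)$.

**Lemma 2.4.** *The function $Z$ is real analytic on $(0,\infty)$. Along $\Gamma$ we have $\gamma\to1$ as $\nu\to\infty$, and $Z\to\omega$ as $\nu\to0$.*

**Proof.** We first use coordinates $(t,y)$, with $t$ large and $y$ small, in which $T$ has the form

$$t_1=t+\Delta(t,y),\qquad y_1=A(t,y)\,y+B(t,y).$$

If $\phi>0$, take $\nu=t$ and $\zeta=1+t+c/\phi+y$. Expanding (2.5) gives

$$\Delta=\kappa(c/\phi+y)+O(t^{-1}),\qquad A=1+\phi,\qquad B=O(t^{-1}).$$

If $\phi=0$, take $\nu=t^2$ and $\zeta=1+t^2+t(\sqrt{2c}+y)$. Then

$$\Delta=\tfrac12(\sqrt{2c}+y)+O(t^{-1}),\qquad A=1+\frac{\sqrt{2c}+y/2}{t},\qquad B=O(t^{-2}).$$

Choose $\varepsilon>0$ small and then $t_*$ large, and let $S$ be the open sector $|\arg(t-t_*)|<\pi/4$. For $t\in S$ and $|y|\le\varepsilon$, the functions $\Delta,A,B$ are holomorphic, $\operatorname{Re}\Delta$ has a positive lower bound, and

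$$|\arg\Delta|<\pi/4,\qquad \varepsilon|A|\ge\varepsilon+|B|.$$

For $\phi=0$ the last inequality follows from $|A|\ge1+(\sqrt c-\varepsilon/2)/|t|$.

Consider the holomorphic functions $Y$ on $S$ which satisfy $|Y|\le\varepsilon$ and are real on the real axis. They form a convex set, which is compact for locally uniform convergence. The map

$$Y\longmapsto\frac{Y\big(t+\Delta(t,Y(t))\big)-B(t,Y(t))}{A(t,Y(t))}$$

sends this set continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point $Y$.

The real graph of $Y$ is forward invariant under $T$. Its orbits satisfy $t_n\to\infty$, $\zeta_n>0$ and $\gamma_n\to1$. They are therefore admissible with $\alpha_n\to1$, and by Lemma 2.3 they lie on $\Gamma$. This proves the first limit, and shows that $U$ is analytic for small $d$.

If $U$ is analytic at $d_1$, then it is analytic at $d$, by (2.4) and the inequality $(dU(d))'>0$. Since $d_n\to0$, $U$ is analytic everywhere, and so is $Z$.

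Finally, $U(d)\le2d+2q(d)$ gives $0<Z\le2(1+\nu)$. Also $Z(\nu)^2=(1+\nu)(Z(\nu_1)+c)$, where $\nu\mapsto\nu_1$ is an increasing homeomorphism of $(0,\infty)$. The upper and lower limits of $Z$ at $0$ thus both solve $\zeta^2=\zeta+c$, so both equal $\omega$. □

Let $\mathcal H_N$ be the criterion that $s_1,\dots,s_N<1/L_0$ and that $(d_N,u_N)$ satisfies (2.3). In particular, $\mathcal H_0$ is (1.6). Let $s^\flat$ be the largest $s$ satisfying $\mathcal H_0$.

**Theorem 2.5.** *Assume (2.1).*

(a) *There is $s^\#>0$, real analytic in $M$, such that (1.5) holds if and only if $s\le s^\#$. It is the solution of*
$$\frac{2(1-L_0s)}{Ks}=Z\Big(\frac{Ms^{\phi-1}}K\Big).\tag{2.6}$$

(b) *Criterion $\mathcal H_N$ implies $\mathcal H_{N+1}$ and (1.5). Every $s<s^\#$ satisfies some $\mathcal H_N$.*

(c) *We have $s^\flat\le s^\#\le2s^\flat$.*

**Proof.** (a) The function $U(d)=d+kd\,Z(md^{\phi-1}/k)$ is analytic in $(d,m)$, and $U'\ge1$. By Lemma 2.2, $U(0^+)\le m_0<1$. So $U(L_0s)=1$ has a unique solution, and the implicit function theorem applies. This equation is (2.6).

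(b) The implications follow from Lemma 2.2. If $s<s^\#$, then $\lim u_n>m_0$ by Lemma 2.3, while $q(d_n)+\sqrt{2u_nd_n}\to m_0$.

(c) The first inequality follows from (b). Put $h=L_0s^\flat$ and $b=q(h)$, so that $(1-b)^2=2h$. Let $(d,1)$ be admissible, and let $N$ be the first index with $d_N\le h$. By (2.2),

$$2h-2d=I_b(d,1)\ge I_b(d_N,u_N)\ge-2u_Nd_N\ge-2h.$$

Hence $d\le2h$. □

**Remark 2.6.** The following cases, excluded by (2.1), do have closed forms.

If $\eta=0$ or $\phi=1$, then $M$ can be absorbed into $K$. The recursion is $\zeta_{n+1}=f(\zeta_n)$, and (1.5) means $\zeta_0\ge\omega$. This is the criterion of [2], restated as Lemma 2.4 of [1].

If $\phi=0$, then $I_m$ is nonincreasing along admissible orbits and has a nonnegative limit. So (1.5) implies

$$2L_0s\le(1-M/2)^2.\tag{2.7}$$

For $K=L_0$, Lemma 2.2 shows that (2.7) is also sufficient. Thus the hypothesis $K>L_0$ cannot be dropped from Theorem 3.6.

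## 3. Differential transcendence of the threshold

An analytic function $y(t)$ is *differentially algebraic* if $P(t,y,y',\dots,y^{(p)})=0$ for some nonzero complex polynomial $P$. Otherwise it is *differentially transcendental*. We use two published theorems.

**Ritt's theorem** ([12]; see [5, Section 1] for this form). Let $f$ be a polynomial of degree at least 2, with a fixed point $\omega$ of multiplier $\Lambda$, where $|\Lambda|>1$. If the Poincaré function $\Pi(z)=\lim f^n(\omega+\Lambda^{-n}z)$ is differentially algebraic, then $f$ is conjugate to a monomial, a Chebyshev polynomial, or the negative of one.

**Ax's theorem** [6]. If analytic functions $y_1,\dots,y_n$ on an interval are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

The first lemma is essentially [7, Theorem 6.1].

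**Lemma 3.1.** *For $0<c<2$, no nontrivial polynomial equation $Q(\zeta,g,g',\dots,g^{(r)})=0$ is satisfied by infinitely many iterates $g=f^n$.*

**Proof.** Let $Q_0\ne0$ be the coefficient of the highest power of $t$ in $Q(\omega+z/t,y_0,ty_1,\dots,t^ry_r)$. Take $t=(2\omega)^n$ and let $n\to\infty$ through the given indices. The limit defining $\Pi$ is locally uniform, so $Q_0(z,\Pi,\dots,\Pi^{(r)})=0$. Ritt's theorem then forces $c=0$ or $c=2$. □

For the next four lemmas, **suppose that $Z$ is differentially algebraic**. Let $p$ be the least order of an equation for $Z$, and let $P$ be an irreducible equation of that order. Then $\nu,Z,\dots,Z^{(p-1)}$ are algebraically independent, and every equation of order at most $p$ for $Z$ is a multiple of $P$. The field

$$\mathcal K=\mathbb C(\nu,Z,\dots,Z^{(p)})$$

is closed under differentiation and has transcendence degree $p+1$. We shall exclude in turn $p\ge2$, $p=1$ and $p=0$.

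We view $\mathcal K$ inside the field of meromorphic functions on $(0,\infty)$. Let $\sigma$ be the automorphism of the latter field given by composition with $\nu\mapsto\nu_1$. With $\gamma=Z/(1+\nu)$ and $\theta=\gamma^\kappa$, we have

$$\sigma\nu=\nu\theta,\qquad\sigma Z=Z\gamma-c,\qquad\sigma(y')=(\sigma y)'/(\sigma\nu)'.\tag{3.1}$$

Since $\theta'/\theta\in\mathcal K$, it follows that $\sigma\mathcal K\subset\mathcal K(\theta)$.

**Lemma 3.2.** *If $\phi$ is irrational, then $\theta$ is transcendental over $\mathcal K$.*

**Proof.** Suppose not. By induction, all $\sigma^n\gamma$ and $\sigma^n\theta$ are then algebraic over $\mathcal K$. Put $y_n=\log\sigma^n\gamma$. At a fixed $\nu$ we have $y_n\to0$ by Lemma 2.4, whereas

$$\sum_{j<n}y_j=\log(d_0/d_n)\to\infty .$$

A sequence which tends to zero and satisfies a linear recurrence with constant coefficients is summable. A linear relation among the $y_n$ modulo constants would give such a recurrence on applying powers of $\sigma$. So the $y_n$ are linearly independent over $\mathbb R$ modulo constants.

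As $\kappa$ is irrational, Ax's theorem applies to the $2N$ functions $y_n,\kappa y_n$ with $n<N$. It gives $2N+1\le N+p+1$, which is false for large $N$. □

The next proof is an algebraic form of Lie's classical argument that the point symmetries of an equation of order at least two depend on finitely many parameters.

**Lemma 3.3.** *The case $p\ge2$ is impossible.*

**Proof.** *Step 1: $T$ is a local symmetry of the equation.* Let $V=\{P=0\}$ in the space of complex jets $(\nu,\zeta,\zeta',\dots,\zeta^{(p)})$, and put $P_*=\partial P/\partial\zeta^{(p)}$. Along $\Gamma$, $P_*$ has only isolated zeros. Near any other jet of $\Gamma$, $V$ is a graph over the first $p+1$ coordinates.

Let $T^{(p)}$ be the map induced by $T$ on jets. Let $G$ be the restriction of $P\circ T^{(p)}$ to a small connected piece of this graph. Then $G$ vanishes along $\Gamma$, and we claim that $G\equiv0$.

If $\phi$ is rational, $G$ is algebraic over the field of the first $p+1$ coordinates. If $G\not\equiv0$, it satisfies a polynomial equation whose constant term is a nonzero polynomial in those coordinates. That term vanishes along $\Gamma$, contrary to the minimality of $p$.

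If $\phi$ is irrational, write $G$ as a quotient of polynomials in the jet and $\gamma^\kappa$, with denominator nonzero along $\Gamma$. By Lemma 3.2, the coefficient of each power of $\gamma^\kappa$ in the numerator vanishes along $\Gamma$. It is therefore a multiple of $P$. This proves the claim.

*Step 2: one differential system for all iterates.* Fix $n$ and write $\Psi=T^n=(X,Y)$. Choose a point of $\Gamma$ such that $P_*\ne0$ there and at its first $n$ images. Near the jet of $\Gamma$ at this point, $\Psi^{(p)}$ maps $V$ into $V$.

Since $p\ge2$, we can choose $p+2$ constant tuples $(\zeta',\dots,\zeta^{(p-1)})$ close to that of $\Gamma$, with distinct first entries $t_i$. They determine local sections $J_i(\nu,\zeta)$ of $V$. Put $v_i=(1,t_i)$ and $\tilde J_i=\Psi^{(p)}(J_i)$. Let $\mathcal E$ be the following finite list of functions of $(\nu,\zeta)$:

- the coordinates of the $J_i$;
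- the partial derivatives of $X$ and $Y$ of orders $0,\dots,p$;
- the reciprocals of $\det D\Psi$, $DX\,v_i$, $t_i-t_j$ for $i\neq j$, $P_*(J_i)$ and $P_*(\tilde J_i)$.

Call a function *universal* if it is given by a polynomial in $\mathcal E$ that does not depend on $n$ or on our choices. We show that the first partial derivatives of all members of $\mathcal E$ are universal.

For the coordinates of $J_i$, this follows by differentiating $P(J_i)=0$. By the chain rule, the coordinates of $\tilde J_i$ are universal. Derivatives of $\Psi$ of order $p$ enter only the last of them, through the term

$$(DX\,v_i)^{-p-1}\det\big(D\Psi\,v_i,\ D^p\Psi(v_i,\dots,v_i)\big).$$

Let $W=(D\Psi)^{-1}D^{p+1}\Psi$, a symmetric $(p+1)$-linear map. Differentiating $P(\tilde J_i)=0$ in a coordinate direction $w$ shows that

$$\det\big(v,\ W(v,\dots,v,w)\big)\tag{3.2}$$

is universal for each $v=v_i$. Expression (3.2) is a form of degree $p+1$ in $v$, so by Lagrange interpolation its coefficients are universal.

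The linear map sending $W$ to (3.2) is injective. Indeed, suppose (3.2) vanishes identically, and put $H(v)=W(v,\dots,v)$. Then $\det(v,H(v))=0$. Differentiating in the direction $w$ gives $\det(w,H(v))=0$ for all $w$. So $H=0$, and hence $W=0$.

Consequently $W$ and $D^{p+1}\Psi$ are universal. So are the derivatives of the reciprocals in $\mathcal E$, which completes the verification.

*Step 3: restriction to $\nu=0$.* By Step 2, $\partial_\zeta^jY=R_j(\mathcal E)$ for polynomials $R_j$ independent of $n$. If $\mathcal E$ has $r$ members, then $R_0,\dots,R_r$ are algebraically dependent. So there is $Q\ne0$, independent of $n$, such that locally

$$Q(Y,\partial_\zeta Y,\dots,\partial_\zeta^rY)=0.$$

The map $T^n$ is analytic on a connected neighborhood of $\Gamma\cup\{(0,\omega)\}$, so the identity holds there. On $\nu=0$ we have $Y=f^n$. This contradicts Lemma 3.1. □

**Lemma 3.4.** *The case $p=1$ is impossible.*

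**Proof.** Put $\xi=\nu Z'\ne0$, and now let $P(\nu,Z,\xi)=0$ denote the irreducible relation among these three functions. By (3.1),

$$\sigma\xi=\frac{2\gamma\xi-\nu\gamma^2}{1+\kappa\xi/Z-\kappa\nu/(1+\nu)}\in\mathcal K.\tag{3.3}$$

If $\phi$ is irrational, then $P$ does not involve $\nu$. Indeed, $\sigma\nu$ is transcendental over $\mathcal K$, while $\sigma\mathcal K$ has transcendence degree 2. So $\sigma Z$ and $\sigma\xi$ are algebraically dependent, and hence so are $Z$ and $\xi$.

Let $\mathbb A$ be the algebraic closure of $\mathbb C(\zeta)$, realized by Puiseux series in $1/\zeta$. Let $\mathbb F$ be the algebraically closed field of Puiseux series in $\nu$ over $\mathbb A$. The polynomial $P(\nu,\zeta,\cdot)$ has finitely many roots in $\mathbb F$, all nonzero.

We claim that for each root $\xi_0$ there are a root $\xi_1$ and a constant $\epsilon_0$ of modulus one with

$$\xi_1(\epsilon_0\nu\gamma^\kappa,\ \zeta\gamma-c)=\frac{2\gamma\xi_0-\nu\gamma^2}{1+\kappa\xi_0/\zeta-\kappa\nu/(1+\nu)},\qquad \gamma=\frac{\zeta}{1+\nu}.\tag{3.4}$$

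The root $\xi_0$ defines an embedding $\mathcal K\to\mathbb F$. For rational $\phi$ it extends to $\mathcal K(\theta)$, sending $\theta$ to $\epsilon_0\gamma^\kappa$ with $\epsilon_0$ a root of unity. By (3.3), the right side of (3.4) is a root of $P(\epsilon_0\nu\gamma^\kappa,\zeta\gamma-c,\cdot)$.

Since $\zeta\gamma-c=f(\zeta)+O(\nu)$, the substitution on the left of (3.4) defines an endomorphism of $\mathbb F$, after a choice of the rational powers of $\epsilon_0$. It maps the roots of $P(\nu,\zeta,\cdot)$ onto those of the new polynomial, which proves the claim. For irrational $\phi$, the roots lie in $\mathbb A$ and the same argument applies with only $\zeta$ substituted.

Iterating gives a sequence of roots $\xi_0,\xi_1,\dots$ drawn from a finite set. Let $e$ be the order of $\xi_0$ in $\nu$. The first two cases below arise only for rational $\phi$.

*Case 1: $e\ge1$.* By (3.4), all $\xi_n$ have order at least 1. Their coefficients $b_n\in\mathbb A$ of $\nu^1$ satisfy

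$$\epsilon_n\,b_{n+1}(f(\zeta))=\zeta^\phi\,(2b_n(\zeta)-\zeta).$$

The leading exponents obey $2\deg b_{n+1}\le\phi+\max(\deg b_n,1)$, so $\deg b_n<1$ for all large $n$. For $j<1$, $f(\zeta)^j$ equals $\zeta^{2j}$ plus terms with negative exponents.

Now count the terms with exponent greater than $2\phi$ on both sides. For large $n$, we find that $b_{n+1}$ has exactly one more term with exponent greater than $\phi$ than $b_n$ has. This is impossible in a finite set of Puiseux series.

*Case 2: $0<e<1$.* All $\xi_n$ have order $e$. Their leading coefficients satisfy

$$\epsilon_n^e\,\zeta^{\kappa e}\,b_{n+1}(f(\zeta))=2\zeta\,b_n(\zeta).$$

So the modulus of the leading coefficient of $b_n$ at infinity doubles at each step. This is again impossible.

*Case 3: every root has order at most $0$.* Let $\chi_n\in\mathbb A$ be the value of $1/\xi_n$ at $\nu=0$. Taking reciprocals in (3.4) gives

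$$\chi_{n+1}(f)\,f'=\chi_n+\kappa f''/f'.$$

By the chain rule, $g=f^n$ then satisfies

$$\kappa g''-\chi_n(g)\,g'^2+\chi_0(\zeta)\,g'=0.$$

The same algebraic function $\chi_n$ occurs for infinitely many $n$. Multiply the left side over all conjugates of $\chi_n$ and $\chi_0$, and clear denominators. The result is one nontrivial polynomial differential equation for infinitely many $f^n$, contrary to Lemma 3.1. □

**Lemma 3.5.** *The case $p=0$ is impossible.*

**Proof.** Here $\Gamma$ lies on the irreducible algebraic curve $P(\nu,\zeta)=0$. Since $Z$ is not constant, $\sigma\nu$ is algebraic over $\mathbb C(\sigma Z)$. Hence $\theta$ is algebraic over $\mathcal K$, and $\phi$ is rational by Lemma 3.2.

*Step 1: $\theta\in\mathcal K$.* If the Puiseux expansion of $Z-\omega$ at $0$ began with an exponent $e<1$, then (3.1) would give $\omega^{\kappa e}=2\omega$, which is false. So the finite set $\Sigma\subset\mathbb C$ of slopes of nonvertical tangents to $\{P=0\}$ at $(0,\omega)$ is nonempty.

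A branch $\zeta=\omega+z\nu+o(\nu)$ gives an embedding of $\mathcal K$ into Puiseux series. Extend it to $\mathcal K(\theta)$ and use $P(\nu\theta,Z\gamma-c)=0$. This shows that $\Sigma$ contains a slope of modulus $|2\omega z-\omega^2|/\omega^\kappa$.

Suppose that $\theta\notin\mathcal K$. Then $\theta$ has a conjugate $\epsilon\theta$, where $\epsilon\ne1$ is a root of unity. Thus $P(\epsilon\,\sigma\nu,\sigma Z)=0$, and so $P(\epsilon\nu,Z)=0$. It follows that $\epsilon\Sigma=\Sigma$. We can therefore choose $z\in\Sigma$ of maximal modulus with $\operatorname{Re}z\le0$. But then $|2\omega z-\omega^2|/\omega^\kappa>|z|$, a contradiction.

*Step 2: a self-map of degree at least two.* Let $C$ be the compact Riemann surface with function field $\mathcal K$. By Step 1, $\sigma$ is induced by a nonconstant holomorphic map $R:C\to C$.

The two ends of $\Gamma$ give fixed points of $R$. At these points, $(\nu\circ R)/\nu=\theta$ takes the values $\omega^\kappa>1$ and $1$, by Lemma 2.4. So one fixed point is repelling, and the other has a multiplier of modulus one.

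No automorphism of $C$ has such a pair. In positive genus, automorphisms are isometries. On the sphere, the two multipliers of a Möbius map are reciprocal. Hence $\deg R\ge2$.

*Step 3: the case $0<\phi<1$.* At a point of $C$, let $n_\nu,n_Z,n_\gamma$ be the pole orders of $\nu,Z,\gamma$, counted negatively at zeros. Consider the finite set

$$E=\{n_Z>\max(n_\nu,0)\}.$$

On $E$ we have $n_\gamma>0$. If $R$ has local degree $r$ at $x\in E$, then (3.1) gives

$$r\,n_\nu(Rx)=n_\nu(x)+\kappa\,n_\gamma(x),\qquad r\,n_Z(Rx)=n_Z(x)+n_\gamma(x).\tag{3.5}$$

Thus $R(E)\subset E$.

Suppose $E$ is nonempty. It then contains a cycle, of length $\ell$ say. Let $r_*$ be the product of the local degrees along the cycle. The second equation in (3.5) shows that $r_*>1$. By (3.5), the quantity $\kappa n_Z-n_\nu$ is divided by $r$ at each step, so it vanishes on the cycle. There $n_\gamma=n_Z-n_\nu=\phi\,n_Z$, which gives $r_*=(1+\phi)^\ell$. This is not an integer, since $\phi$ is rational and $0<\phi<1$. Hence $E$ is empty.

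It follows that $\gamma$ has poles only at zeros of $1+\nu$, and of no greater order. So $\deg\gamma\le\deg\nu$, and

$$\deg R\cdot\deg\nu=\deg(\nu\theta)\le\deg\nu+\kappa\deg\gamma<2\deg\nu .$$

This contradicts Step 2.

*Step 4: the case $\phi=0$.* A generic point $(\nu_1,\zeta_1)$ of the curve has at most two preimages under $T$. They are

$$(\nu_1/\gamma,\ \gamma+\nu_1),\qquad\text{where }\ \gamma^2+\nu_1\gamma=\zeta_1+c .$$

Since $\deg R\ge2$, both lie on the curve.

Let $\Omega=\{\zeta:P(0,\zeta)=0\}$, a finite set containing $\omega$. Passing to the limit, we find that $\pm\sqrt{\zeta_1+c}\in\Omega$ for every $\zeta_1\in\Omega\setminus\{-c\}$. Hence $2(|\Omega|-1)\le|\Omega|$, so $|\Omega|\le2$.

On the other hand, $c=\omega(\omega-1)<\omega$. So $\Omega$ contains the four distinct numbers $\pm\omega$ and $\pm\sqrt{c-\omega}$. This is a contradiction. □

**Theorem 3.6.** *Fix $0<L_0<K$ and $0\le\phi<1$. Then $Z$ is differentially transcendental. So is the threshold $M\mapsto s^\#(M)$, on every open interval of values of $M$ allowed by (2.1).*

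**Proof.** The statement about $Z$ follows from Lemmas 3.3–3.5.

Suppose that $s^\#$ is differentially algebraic on an interval. Then $M$, $s^\#$ and $\nu(M)=M(s^\#)^{\phi-1}/K$ lie in a differential field of finite transcendence degree. By (2.6), this field contains $Z(\nu(M))$.

The function $\nu(M)$ is not constant, because by (2.6) its value determines $s^\#$ and hence $M$. By the chain rule, the field contains every $Z^{(j)}(\nu(M))$. So $Z$ is differentially algebraic, a contradiction. □

To interpret this, let $O$ be a connected open set of pairs $(M,s)$, with $M$ as in (2.1) and $s>0$. Call a real analytic function on $O$ a *closed form* if it and all its partial derivatives generate a field of finite transcendence degree. This class contains every analytic expression built from constants and the variables by arithmetic operations, real powers, exponentials and logarithms. It also contains functions defined from such expressions by the implicit function theorem.

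**Corollary 3.7.** *Fix $0<L_0<K$ and $0\le\phi<1$, and let $O$ meet the graph of $s^\#$. Suppose that a criterion on $O$ is determined by the signs of finitely many closed forms, and that it implies (1.5). Then it fails on a nonempty open set on which (1.5) holds.*

**Proof.** We first show that no nonzero closed form $\Phi$ vanishes on an arc of the graph. Otherwise, by analyticity, some partial derivative $\Phi_1$ of $\Phi$, possibly $\Phi$ itself, vanishes on the arc while its gradient does not vanish identically there. Then $(s^\#)'=-\partial_M\Phi_1/\partial_s\Phi_1$. So the restrictions to the arc of $M$, $s$ and all partial derivatives of $\Phi$ generate a differential field of finite transcendence degree. This contradicts Theorem 3.6.

Hence the graph has a point near which all the signs in the criterion are constant. The criterion fails just above this point, so it also fails just below it. □

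This also rules out closed forms in the original data $a,\eta,L_0,L$. Indeed, keep $L_0$ and $K$ fixed by taking $L=K/(1+\tau)$ with $\eta$ small. Then (1.3) is an elementary, locally invertible change from $(\eta,a)$ to $(M,s)$.

## 4. Semilocal convergence of the method

The following is Theorem 3.1 of [1], with (1.5) replaced by the conditions of Section 2. We include the short argument, which follows [1,13].

**Theorem 4.1.** *Assume $\mathcal C_1,\mathcal C_2,\mathcal C_2',\mathcal C_3$, with $0<\eta<1$, $0\le\phi<1$ and $a\tau\le1$. Assume that $s\le s^\#$, which holds if (1.6) or any $\mathcal H_N$ does. Suppose that $D$ contains the closed ball about $x_0$ of radius $s^*=\lim s_n$. Then (INM) is well defined and converges to a solution $x^*$ of (1.1), with $\|x_n-x^*\|\le s^*-s_n$.*

**Proof.** Put $\rho_n=\|F'(x_0)^{-1}F(x_n)\|$ and $\delta_n=s_{n+1}-s_n$. We show by induction that

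$$\|x_n-x_0\|\le s_n,\qquad(1+\tau)\rho_n\le(1-L_0s_n)\delta_n .$$

This holds for $n=0$. Assume it holds for $n$. Lemma 2.1(a) gives $\delta_n\le s$, so $\rho_n\le a$ and $\eta\rho_n^\phi\le\tau$. By $\mathcal C_2'$ and the Banach lemma, $F'(x_n)$ is invertible and

$$\|x_{n+1}-x_n\|\le\frac{(1+\tau)\rho_n}{1-L_0s_n}\le\delta_n.$$

By $\mathcal C_2$ and $\mathcal C_3$,

$$(1+\tau)\rho_{n+1}\le(1+\tau)\Big(\frac L2\delta_n^2+\eta\rho_n^{1+\phi}\Big)\le\frac{K\delta_n^2+M\delta_n^{1+\phi}}2=(1-L_0s_{n+1})\delta_{n+1}.$$

This completes the induction. Thus $\{x_n\}$ is a Cauchy sequence with the stated error bound, and $\rho_n\to0$. □

**Remark 4.2.** For $\phi=0$, the criteria of Shen and Li [13] and of Ferreira and Svaiter [8] are, respectively,

$$2Ls\le\frac{(1-\eta)^2}{1+\eta-\eta(1-\eta)^2/2}\qquad\text{and}\qquad2Ls\le\frac{(1-\eta)^2}{1+\eta}.$$

Each implies (1.6). To see this, put $t=\sqrt{2Ls}$. Either criterion gives $t^2(1+\eta/2)\le(1-\eta)^2$. Then $(1+\eta t/4)^2\le1+\eta/2$, so $t+\eta t^2/4\le1-\eta$. This is (1.6) for $L_0=L$. The left side of (1.6) is increasing in $L_0$ while $L_0s\le2$, so (1.6) holds for all $L_0\le L$.

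## 5. Numerical examples

**Example 5.1.** Take the constants of Example 4.1, Case II, in [1]: $L_0=2.3$, $L=2.6$, $\eta=0.1$ and $\phi=0$. The Shen–Li criterion allows $a$ up to about $0.1337$, criterion (1.6) up to about $0.1446$, and Lemma 2.2(1) of [1] up to about $0.1490$.

For $a=0.150$, the criteria $\mathcal H_N$ give the following values.

| $N$ | $d_N$ | $u_N$ | $q(d_N)+\sqrt{2u_Nd_N}$ |
|---|---|---|---|
| 1 | 0.2055 | 0.6205 | 0.6300 |
| 2 | 0.1128 | 0.4150 | 0.4197 |
| 3 | 0.0634 | 0.3023 | 0.3036 |
| 4 | 0.0370 | 0.2388 | 0.2375 |

So $\mathcal H_4$ holds. For $a=0.151$ we get $u_8\approx0.096<m=0.1$, and (1.5) fails by Lemma 2.1(a). The exact threshold for $a$ therefore lies between $0.150$ and $0.151$.

**Example 5.2.** Take $L_0=L=1$, $\eta=0.8$ and $\phi=0$. The largest values of $a$ allowed by the various conditions are as follows.

| Ferreira–Svaiter | Shen–Li | Criterion (1.6) | Condition (2.7), necessary for (1.5) |
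|---|---|---|---|
| 0.00617 | 0.00623 | 0.01030 | 0.01111 |

Here (1.6) improves both earlier bounds by more than 65%, and it is within 8% of the threshold.

Part (2) of Lemma 2.2 in [1] is omitted from these comparisons because it does not imply (1.5) as printed. With the present constants its hypotheses hold for $s=0.05$ and $\alpha=0.95$, whereas (2.7) requires $s\le0.02$.

## 6. Conclusions

The exact convergence condition for the majorizing sequence (1.4) has a closed form when $\eta=0$ or $\phi=1$. In all other cases its threshold is a differentially transcendental function of $M$, for each fixed $\phi$ and $K>L_0$. In those cases no closed-form criterion can be the weakest consequence of this majorizing sequence. The possible gain is nevertheless limited: (1.6) is within a factor 2 of the threshold, and the criteria $\mathcal H_N$ certify every value below it in finitely many steps.
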